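# Restricted Alignment of Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph alignment asks for a bijection between the vertices of two graphs with as few mismatched edges as possible. Feizi et al. studied a restricted version, in which each vertex has a list containing its true partner and some random false candidates. They analyzed the expected alignment matrix of Erdős–Rényi graphs. We show that in this model no assumption on the graphs is needed.

For any two graphs on $n$ vertices and any hidden alignment with $m$ mismatches, random lists of size $n^{1-\epsilon}$ let us find an alignment with $O_\epsilon(m)$ mismatches in polynomial time. Lists of size $n/\mathrm{polylog}(n)$ give $m\cdot\mathrm{polylog}(n)$ mismatches. There is no additive error, so the output is an isomorphism when $m=0$. We also show that a single linear assignment gives $(3+o(1))m+O(n\log n)$ mismatches.

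Constant-factor approximation is NP-hard with adversarial lists of size four. Under the randomized Exponential Time Hypothesis, random lists of size $n^{2/3+\epsilon}$ do not admit an approximation scheme.

## 1 Introduction

Let $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ be simple undirected graphs on $n$ vertices. For a bijection $\sigma:V_1\to V_2$, let $\mathrm{mis}(\sigma)$ count the pairs $\{i,j\}$ for which exactly one of $\{i,j\}\in E_1$ and $\{\sigma i,\sigma j\}\in E_2$ holds. Its minimum is the *graph edit distance*. For graphs of equal size, minimizing it is equivalent to maximizing the match–mismatch objective of Feizi et al. [1]. Graphs of different sizes can be compared after adding isolated vertices to the smaller one.

In applications, side information such as gene homology narrows down the possible partners of a vertex. Reference [1] models this by a set $R\subseteq V_1\times V_2$ consisting of the $n$ pairs of a hidden alignment $\pi$ and $(k-1)n$ random false pairs. It proves that, for Erdős–Rényi graphs, the leading eigenvector of the *expected* alignment matrix favors the true pairs. Its authors point out that real networks look different, and their experiments include regular, power-law and gene regulatory graphs. This leaves open what can be guaranteed on such graphs.

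We answer this question for all graphs. The graphs and $\pi$ are chosen by an adversary, and only the false candidates are random. We make three contributions.

**1. ListAlign** is the rounding step of LowRankAlign [1], applied to the centered list matrix. It returns $\sigma$ with
$$\mathrm{mis}(\sigma)\le(3+o(1))\,\mathrm{mis}(\pi)+O(n\log n).$$

**2. TwinAlign**, our main result, removes the additive term. For lists of size $k\le n/\mathrm{polylog}(n)$ it runs in polynomial time and returns $\sigma$ with
$$\mathrm{mis}(\sigma)\le\Big(\frac{2\log n}{\log(n/k)}\Big)^{O(1)}\mathrm{mis}(\pi).$$
The factor is constant even when each true partner is hidden among $n^{0.99}$ false ones.

**3. Lower bounds** show that the lists must be random, that the factor cannot in general approach one, and that mismatches must be counted in both graphs.

Section 2 reviews earlier work. Sections 3 and 4 present the two algorithms, and Section 5 states the lower bounds. All proofs are in Section 7.

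## 2 Review of Prior Work

**1. Worst-case approximation.** Arora, Frieze and Kaplan [2] approximate edit distance within an additive $\epsilon n^2$ in time $n^{O(\log n/\epsilon^2)}$. Dahan et al. [3] obtain polynomial time for bounded VC dimension. These bounds say little when the distance is $o(n^2)$. Arvind et al. [4] rule out a polynomial-time approximation scheme unless P = NP.

**2. Random graphs.** Efficient algorithms for correlated Erdős–Rényi graphs use spectral methods [5], tree counts [6], or seeds [7]. Their analyses rely on randomness in the edges, as does the smoothed analysis of isomorphism in [8].

**3. Algorithms with predictions.** The work closest in spirit is that of Ghoshal, Makarychev and Makarychev [9] and Cohen-Addad et al. [10]. They use noisy advice to obtain nearly optimal solutions of Max-Cut and related Boolean problems on instances of large degree. Their error is proportional to the total number of constraints. Ours is proportional to the number that $\pi$ violates, with no degree assumption. We know of no earlier guarantee of this kind for aligning arbitrary graphs.

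Several ideas below are borrowed.

- Linearizing around an estimate of the optimum is the method of [2, 9, 10].
- The point-deletion argument for ListAlign is Young's [11].
- Writing a graph with many near-twins as a block pattern plus a bounded-degree graph appears in [12].
- Isolating the failures of a random step in small components goes back to Beck [13].
- Guessing the advice to prove hardness is used in [9].

### 2.1 Restricted Alignment and Graph Isomorphism

Any multiplicative approximation of edit distance decides graph isomorphism, for which the best known algorithm is quasipolynomial [14]. O'Donnell et al. [15] studied the robust version: given graphs that agree up to a small fraction of their edges, find an alignment that does nearly as well. They proved it hard under Feige's random 3XOR hypothesis. Given random lists, TwinAlign solves both problems in polynomial time. It uses no group theory.

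## 3 ListAlign Algorithm

### 3.1 Problem Formulation and Notation

We identify graphs and lists with their 0/1 matrices, and write $H(i)$ for row $i$ of a matrix $H$. The norm $\|\cdot\|$ is the sum of the absolute values of the entries, and $\mathbb 1$ is the all-ones matrix. Put $H^\sigma(i,j)=H(\sigma i,\sigma j)$, so that $2\,\mathrm{mis}(\sigma)=\|G_1-G_2^\sigma\|$. For $\nu=1,2$, let
$$d_\nu(i,j)=\|G_\nu(i)-G_\nu(j)\|.$$

**Definition 1.** A *random list of density $\delta$* for a bijection $\pi$ is a set $R\subseteq V_1\times V_2$ that contains every pair $(i,\pi i)$, and contains each other pair independently with probability $\delta$.

The algorithms receive $G_1,G_2,R$ and $\delta$. Their output may use pairs outside $R$, and $\pi$ need not be optimal.

The model of [1] reduces to this one with $\delta=2k/n$. Draw $T\sim\mathrm{Bin}(n^2-n,\delta)$ and add uniformly random pairs until there are $T$ false ones. This fails with probability $e^{-\Omega(n)}$.

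Throughout, $C_0$ is a large absolute constant, $n$ is large, and
$$\frac1n\le\delta\le(\log n)^{-C_0},\qquad L=\Big\lceil\frac{100\log n}{\log(1/\delta)}\Big\rceil,\qquad q=\delta^{1/3},\qquad \eta=(\log n)^{-2}. \tag{3.1}$$
Then $100\le L\le\log n$ and $q^L\le n^{-33}$. By the choice of $C_0$, each fixed power of $L$ that occurs below is at most $q^{-1/10}$.

In the analysis, but never in the algorithms, we rename $V_2$ so that $\pi$ is the identity. We then put
$$d(i,a)=\|G_1(i)-G_2(a)\|,\qquad e_i=d(i,i),\qquad m=\mathrm{mis}(\pi)=\tfrac12\sum_i e_i .$$

### 3.2 ListAlign Algorithm

**Algorithm 1 (ListAlign).** Let $W=(R-\delta\mathbb 1)/(1-\delta)$. Output a permutation matrix $X$ that maximizes $\mathrm{Tr}(G_1WG_2X^T)$.

This takes $O(n^3)$ arithmetic operations. The matrix $W$ is an unbiased estimate of the hidden permutation matrix. A single entry of $G_1WG_2$ can be very noisy when the graphs are dense. However, the noise in a *difference* of rows is controlled by the size of that difference.

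**Lemma 1.** *Let $R'$ be a random list of density $p\le q$, and let $W'=(R'-p\mathbb 1)/(1-p)$. With probability at least $1-2n^{-4}$, all vectors $x=G_1(i)-G_1(j)$ and $y=G_2(b)-G_2(a)$ satisfy*
$$|x^TW'y-\langle x,y\rangle|\le\eta(\|x\|+\|y\|)+L .$$

### 3.3 Performance of ListAlign Over Arbitrary Graphs

**Theorem 1.** *Assume (3.1). For all $G_1,G_2$ and $\pi$, with probability at least $1-2n^{-4}$, the output $\sigma$ of ListAlign satisfies*
$$\mathrm{mis}(\sigma)\le(3+o(1))\,\mathrm{mis}(\pi)+3Ln .$$

The proof is in Section 7.2. The factor is thus $3+o(1)$ once the average vertex has $\omega(L)$ mismatches. The harder case is that of nearly isomorphic graphs, which we treat next.

## 4 TwinAlign Algorithm

TwinAlign first locates vertices up to *near-twins*, that is, vertices with almost equal rows. It then writes each graph as a block pattern plus a graph of bounded degree, in a way that $\pi$ nearly respects. Finally it aligns the bounded-degree parts. Set
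$$r=6L,\quad \rho=3(L+3)r,\quad K=100\rho,\quad D=12\rho L,\quad s=(D+1)L+1 .$$

**Algorithm 2 (TwinAlign).**

**Step 0, Splitting the list.** Form three lists $R_1,R_2,R_3$ as follows. Put each pair of $R$ in all three. For every other pair, decide its three memberships by independent Bernoulli$(q)$ bits, conditioned on not all being one. The results are independent random lists of density $q$.

**Step 1, Estimating row distances.** Let $W_1=(R_1-q\mathbb 1)/(1-q)$. With $x=G_1(i)-G_1(j)$ and $y=G_2(b)-G_2(a)$, define
$$c(i,a)=\max\Big\{0,\ \Big\lceil\max_{j,b}\Big(x^TW_1y-\tfrac14(\|x\|+\|y\|)\Big)-L\Big\rceil\Big\}.$$
Find a bijection $\tau\subseteq R_1$ that minimizes $\sum_i c(i,\tau i)$.

**Step 2, Labeling.** On $V_1$, let $\Delta(i,j)=\max\{d_1(i,j),d_2(\tau i,\tau j)\}$. Let $\Gamma$ be the graph joining $i\ne j$ when $\Delta(i,j)\le r$ and at least one of $(i,\tau j)$, $(j,\tau i)$ is in $R_1$.

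A vertex in a component of $\Gamma$ with more than $L$ vertices is *crowded* if at least $K$ vertices lie within $\Delta$-distance $\rho$ of it. Otherwise it is a *stray*. Partition $V_1$ into the following *parts*:

- the *blocks*, which are the components of $\Gamma$ with at most $L$ vertices, and the strays as singletons;
- the *crowded classes*, which are the components of the subgraph of $\Gamma$ induced on the crowded vertices.

Let $P(j)$ be the part containing $j$. For a block $P$, let $x_P$ be the coordinatewise AND of the rows $G_1(i)$, $i\in P$. Let $x'_P$ be the AND of the rows $G_2(\tau i)$, $i\in P$. With $P$ ranging over blocks, assign the labels
$$t_1(j)=\big(P(j),(x_P(j))_P\big),\qquad t_2(b)=\big(P(\tau^{-1}b),(x'_P(b))_P\big).$$

Let $M_\nu(u,v)$ be the majority value of $G_\nu$ on the product of the $t_\nu$-classes of $u$ and $v$, with ties resolved to $0$. Put $S_\nu=G_\nu\oplus M_\nu$, the entrywise sum modulo 2. We view $S_\nu$ as a graph, possibly with loops.

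**Step 3, Placing large components.** Let $F\subseteq V_1$ be connected in $S_1$. A *placement* of $F$ in a list $R'$ is an injection $\phi:F\to V_2$ such that, for all $i,j\in F$,
$$(i,\phi i)\in R',\quad c(i,\phi i)=0,\quad t_2(\phi i)=t_1(i),\quad S_2(\phi i,\phi j)=S_1(i,j).$$

Partition every component of $S_1$ with more than $L$ vertices into connected *cells* with between $L+1$ and $s$ vertices. *Select* each cell that has exactly one placement in $R_2$. Discard every selected cell whose image meets the image of another selected cell. The remaining placements form an injection $\zeta$, with domain $Z$.

**Step 4, Matching small components.** Join a component $F$ of $S_1-Z$ with $|F|\le Ls$ to a component $F'$ of $S_2-\zeta(Z)$ if some placement $\phi$ of $F$ in $R_3$ has image $F'$ and satisfies
$$S_1(i,z)=S_2(\phi i,\zeta z)\qquad(i\in F,\ z\in Z). \tag{4.1}$$
Find a matching in this bipartite graph that maximizes the total size of the matched components. Add the corresponding placements to $\zeta$, and call the result $\sigma_0$.

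**Step 5, Completing.** Let $Y_1\subseteq V_1$ and $Y_2\subseteq V_2$ be the vertices that $\sigma_0$ does not use. Extend $\sigma_0$ to a bijection $\sigma$ that minimizes $\sum_{i\in Y_1}c(i,\sigma i)$. Output $\sigma$.

Three lemmas describe Steps 1 and 2. The first says that $c$ estimates the distance between rows of *different* graphs at every scale.

**Lemma 2.** *If the conclusion of Lemma 1 holds for $R_1$, then for all $i,a$,*
$$c(i,a)\le d(i,a)\le 3c(i,a)+7(e_i+e_a)+r .$$

**Lemma 3.** *Every row of $S_1$ and of $S_2$ has at most $D$ ones.*

**Lemma 4.** *With probability at least $1-3n^{-4}$ over $R_1$, the conclusion of Lemma 2 holds and there are sets $B_1\subseteq B_2$ of size at most $L^{O(1)}m$ such that:*

1. *$e_v=0$ and $t_1(v)=t_2(v)$ for all $v\notin B_1$;*
2. *$S_1(u,v)=S_2(u,v)$ for all $u,v\notin B_2$.*

Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ such that, under (3.1), TwinAlign runs in time $n^{C}$ and has the following guarantee. For all $G_1,G_2$ and $\pi$, with probability at least $1-1/n$,*
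$$\mathrm{mis}(\sigma)\le L^{C}\,\mathrm{mis}(\pi).$$

The proof is in Section 7.6. The algorithm does not need to know $\mathrm{mis}(\pi)$.

**Corollary 1.** *Given a random list for an optimal alignment, edit distance can be approximated in polynomial time within a factor $(2/\epsilon)^{O(1)}$ if $\delta=n^{-\epsilon}$, and within a factor $(\log n)^{O(1)}$ if $\delta=(\log n)^{-C_0}$. In both cases an isomorphism is found when the graphs are isomorphic.*

The theorem also has a consequence when no list is given.

**Corollary 2.** *For fixed $\epsilon\in(0,1)$, a randomized algorithm approximates edit distance within a factor $(2/\epsilon)^{O(1)}$ in time $n^{\epsilon n+O(1)}$. A factor $(\log n)^{O(1)}$ is achievable in time $2^{O(n\log\log n)}$.*

To see this, include every pair in $R$ independently with probability $\delta$. With probability $\delta^n$ the set contains a fixed optimal alignment, and conditionally on this it is a random list for that alignment. Repeat $O(\delta^{-n})$ times and keep the best output. By contrast, the exact distance decides subgraph isomorphism, which needs time $n^{\Omega(n)}$ under the Exponential Time Hypothesis [16].

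## 5 Limits of Restricted Alignment

By *randomized ETH* we mean that 3-SAT with $N$ clauses has no randomized algorithm running in time $2^{o(N)}$; see [17]. In parts (b) and (c), an algorithm must succeed with probability at least $1/2$ for all graphs and all $\pi$.

**Theorem 3.**

*(a) It is NP-hard to approximate edit distance within any constant factor, even given lists of size at most four that contain an optimal alignment.*

*(b) Assume randomized ETH. There is $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,1/3)$ and $\delta=n^{-1/3+\epsilon}$, no polynomial-time algorithm achieves $\mathrm{mis}(\sigma)\le(1+\epsilon_0)\mathrm{mis}(\pi)$. Moreover, even when $\pi$ matches every edge of $G_1$, none matches all but $\epsilon_0n$ of them.*

*(c) Assume randomized ETH. Suppose $|V_1|<|V_2|$, and mismatches are counted only within the image of an injection. If $\delta|V_2|\to\infty$, no polynomial-time algorithm achieves any finite factor.*

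Part (a) uses a standard gadget [18, 4, 15], and we include it for comparison. Part (b) supports the thesis of [1] that mismatches matter. With lists of size $n^{0.9}$, the number of mismatches can be approximated within a constant factor, whereas the number of unmatched edges of $G_1$ cannot be approximated within any factor. Part (c) explains why we pad the smaller graph.

## 6 Conclusion

Long random candidate lists suffice to align arbitrary graphs almost optimally, however small their distance is. We have not optimized $C$ or $C_0$, and the constant in Corollary 1 is large. Two questions remain open. Is there an approximation scheme for lists shorter than $n^{2/3}$? Does a multiplicative guarantee hold at constant density $\delta$?

## 7 Proofs

We call a quantity *small* if it is at most $L^{O(1)}m$, with an absolute exponent. We use the following count twice. A graph with at most $n$ vertices and maximum degree at most $J$ has at most $nJ^{2L}$ subtrees with $L$ edges, since each is traced by a walk of length $2L$.

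### 7.1 Proof of Lemma 1

Fix $x,y\in\{0,\pm1\}^n$ with $w=\|x\|\|y\|>0$. The diagonal entries of $W'$ are one. Hence $x^TW'y-\langle x,y\rangle$ is a sum of at most $w$ independent centered variables bounded by one. Its variance is at most $v=2pw$.

Put $t=\eta\sqrt w+L$, which is at most the claimed bound. If $ev/t\le p^{1/4}$, Bennett's inequality bounds the probability of a deviation larger than $t$ by
$$2(ev/t)^t\le2p^{L/4}\le2n^{-8}.$$
Otherwise $2v+2t/3\le4vp^{-1/4}$, and Bernstein's inequality gives the bound
$$2\exp\big(-t^2p^{1/4}/(4v)\big)\le2\exp\big(-\eta^2p^{-3/4}/8\big)\le2n^{-8}.$$
A union bound over the $n^4$ choices of $i,j,a,b$ finishes the proof. ∎

### 7.2 Proof of Theorem 1

Assume the conclusion of Lemma 1 for $R$. Write $\xi(x,y)=x^T(W-I)y$ and $U=\sum_i d(i,\sigma i)$. We have
$$2\langle G_1(i),G_2(a)\rangle=\|G_1(i)\|+\|G_2(a)\|-d(i,a).$$
Comparing the objective at $\sigma$ and at the identity therefore gives
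$$U-2m\le2\sum_i\xi\big(G_1(i),G_2(\sigma i)-G_2(i)\big). \tag{7.1}$$

For a cyclic sequence $\gamma=(i_1,\dots,i_h)$, define
$$\Phi(\gamma)=\sum_t\xi\big(G_1(i_t),G_2(i_{t+1})-G_2(i_t)\big),\qquad \ell(\gamma)=\sum_t(d_1+d_2)(i_t,i_{t+1}).$$
Deleting $i_t$ does not increase $\ell$, and it decreases $\Phi$ by exactly
$$\xi\big(G_1(i_t)-G_1(i_{t-1}),\,G_2(i_{t+1})-G_2(i_t)\big).$$
Some $t$ has $d_1(i_{t-1},i_t)+d_2(i_t,i_{t+1})\le\ell(\gamma)/h$. For that $t$, Lemma 1 bounds the change by $\eta\ell(\gamma)/h+L$. We repeat until one point remains, where $\Phi=0$. This gives
$$|\Phi(\gamma)|\le\eta\,\ell(\gamma)\log n+Lh .$$

The sum in (7.1) is the sum of $\Phi$ over the cycles of $\sigma$. By the triangle inequality, each of $\sum_i d_1(i,\sigma i)$ and $\sum_i d_2(i,\sigma i)$ is at most $U+2m$. Therefore
$$U-2m\le\frac{4(U+2m)}{\log n}+2Ln,$$
and so $U\le(2+o(1))m+3Ln$.

Finally, compare $G_1(i,j)$ with $G_2(\sigma i,\sigma j)$ through $G_2(\sigma i,j)$. This gives
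$$2\,\mathrm{mis}(\sigma)\le U+\sum_j d_2(j,\sigma j)\le2U+2m.\qquad∎$$

### 7.3 Proof of Lemma 2

Let $x=G_1(i)-G_1(j)$ and $y=G_2(b)-G_2(a)$. If $x_u=y_u=1$, then $G_1(i,u)=1$ and $G_2(a,u)=0$. If $x_u=y_u=-1$, the reverse holds. Hence $\langle x,y\rangle\le d(i,a)$ for every $j,b$. Lemma 1 and $\eta\le1/4$ now give $c(i,a)\le d(i,a)$.

For the other bound take $j=a$ and $b=i$, and put $E=e_i+e_a$. Outside a set of at most $E$ coordinates, both $x$ and $y$ equal $G_1(i)-G_2(a)$. Thus $\langle x,y\rangle\ge d(i,a)-2E$. The triangle inequality gives $\|x\|+\|y\|\le2d(i,a)+E$. Since $1/4+\eta\le1/3$,
$$c(i,a)\ge d(i,a)-2E-\tfrac13\big(2d(i,a)+E\big)-2L .$$
Rearranging proves the lemma. ∎

### 7.4 Proof of Lemma 3

This proof is deterministic. The labeling $t_2\circ\tau$ is obtained from $G_2^\tau$ by the same rule that gives $t_1$ from $G_1$. So let $(H,t)$ be either $(G_1,t_1)$ or $(G_2^\tau,t_2\circ\tau)$, and let $x_P$ denote the AND of the rows of $H$ in $P$. In both cases $\|H(i)-H(j)\|\le\Delta(i,j)$. Every block has at most $L$ vertices and $\Delta$-diameter at most $\rho$.

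We construct for each $u$ a 0/1 vector $g_u$ that depends only on $t(u)$, is constant on every label class, and satisfies
$$\|H(u)-g_u\|\le4\rho L. \tag{7.2}$$

If $u$ lies in a block $P$, take $g_u=x_P$. It is constant on label classes by the definition of $t$. Also $\|H(u)-x_P\|\le\sum_{i\in P}\|H(u)-H(i)\|\le\rho L$.

If $u$ is crowded, choose a set $N_u$ of $K$ vertices within $\Delta$-distance $\rho$ of $u$. Let $f_u$ be the average of their rows. Using the symmetry of $H$ for the second inequality, we have
$$\|f_u-H(u)\|\le\rho,\qquad |f_u(j)-f_u(j')|\le\frac{\Delta(j,j')}K. \tag{7.3}$$
In particular, $f_u$ varies by at most $1/100$ over distance $\rho$. Let $h_u$ be the indicator of $f_u>1/2$. Then $\|h_u-H(u)\|\le2\rho$.

For crowded $j$ we have $f_u(j)\notin[1/4,3/4]$. Otherwise each of the $K=100\rho$ vertices of $N_j$ would contribute at least $1/5$ to $\|f_u-H(u)\|$. This has two consequences.

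- The vector $h_u$ is constant on each crowded class, because neighbors in $\Gamma$ are within distance $r$.
- For crowded $u$ and $j$ we have $h_u(j)=h_j(u)$, because both $f_u(j)$ and $f_j(u)$ are within $1/100$ of the average of $H$ on $N_u\times N_j$.

Define $g_u$ to equal $h_u$ on crowded vertices, and to equal the constant $x_P(u)$ on each block $P$. It is constant on parts, hence on label classes.

It also depends only on $t(u)$. On blocks this is immediate. If $u,u'$ lie in the same crowded class and $j$ is crowded, then $h_u(j)=h_j(u)=h_j(u')=h_{u'}(j)$.

On a block where $H(u)$ is constant, $g_u$ agrees with $H(u)$. By (7.3), every other block contributes at least $1/2$ to $\|f_u-H(u)\|$, so there are at most $2\rho$ such blocks. Hence $\|H(u)-g_u\|\le2\rho+2\rho L$, which proves (7.2).

Now fix a label class. Among 0/1 vectors that are constant on label classes, its majority row minimizes the total distance to the rows of $H$ in the class. By (7.2), some row of the class is therefore within $4\rho L$ of the majority row. Again by (7.2), any two rows of the class are within $8\rho L$ of each other. So every row is within $12\rho L=D$ of the majority row. ∎

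### 7.5 Proof of Lemma 4

**A percolation event.** Let $\Psi$ join $u\neq v$ when $d_1(u,v)\le2r$ and at least one of $(u,v)$, $(v,u)$ is in $R_1$. Its possible edges are fixed in advance, and they appear independently with probability at most $2q$. Consider the event

$(\ast)$ every $\Psi$-connected set with more than $L$ vertices contains a vertex that has at least $K$ vertices within $d_1$-distance $2r$.

If $(\ast)$ fails, $\Psi$ contains a tree with $L$ edges on vertices that each have fewer than $K$ possible neighbors. This has probability at most $nK^{2L}(2q)^L\le nq^{L/2}\le n^{-15}$. We assume $(\ast)$ and the conclusion of Lemma 2.

**Good vertices.** The identity is feasible in Step 1, so $\sum_i c(i,\tau i)\le2m$. Lemma 2 then gives
$$\sum_i\big(d(i,\tau i)-r\big)_+\le34m. \tag{7.4}$$

Call $v$ *clean* if $e_v=0$. Call it *good* if $v,\tau v,\tau^{-1}v$ are clean and $c(v,\tau v)=c(\tau^{-1}v,v)=0$, and *bad* otherwise. At most $10m$ vertices are bad.

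The distances $d,d_1,d_2$ coincide on clean vertices. By Lemma 2, a good vertex $v$ is within distance $r$ of both $\tau v$ and $\tau^{-1}v$. Consequently
$$\Delta(v,w)\le d_1(v,w)+2r\qquad\text{for good }v,w. \tag{7.5}$$
Moreover, a good $v$ is equal or $\Gamma$-adjacent to $j=\tau^{-1}v$. Indeed, $\Delta(v,j)\le r$ and $(v,\tau j)=(v,v)\in R_1$.

**The number of strays is small.** We claim that every stray is within $d_1$-distance $\rho/3=(L+3)r$ of a bad vertex. Suppose a stray $v$ is not. Take a $\Gamma$-connected set $F\ni v$ with $L+1$ vertices. Its members are within $d_1$-distance $Lr$ of $v$, so they are good.

The set $F\cup\tau F$ is connected in $\Psi$, for two reasons.

- Each $j\in F$ is equal or adjacent to $\tau j$, since $\tau\subseteq R_1$.
- If $ij$ is an edge of $\Gamma$ in $F$ with $(i,\tau j)\in R_1$, then $d_1(i,\tau j)\le2r$. So $i$ is equal or adjacent to $\tau j$.

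By $(\ast)$, at least $K$ vertices lie within $d_1$-distance $(L+3)r$ of $v$. They are all good, so by (7.5) they lie within $\Delta$-distance $\rho$ of $v$. Then $v$ is crowded, a contradiction.

By (7.5), good strays that are within $d_1$-distance $\rho/3$ of the same bad vertex are within $\Delta$-distance $\rho$ of each other. There are thus fewer than $K$ of them. Counting the bad vertices as well, there are at most $10Km$ strays.

**The labels nearly agree.** Call $v$ *displaced* if $P(\tau^{-1}v)\ne P(v)$. If $v$ is good and neither $v$ nor $\tau^{-1}v$ is a stray, then $v$ is not displaced, by the adjacency noted above. So the number of displaced vertices is small.

A block $P$ with no displaced vertex satisfies $\tau P=P$. If its vertices are also clean, then $x_P=x'_P$. The number of other blocks is small, and each satisfies
$$\|x_P-x'_P\|\le\sum_{i\in P}d(i,\tau i)\le Lr+\sum_{i\in P}\big(d(i,\tau i)-r\big)_+ .$$
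By (7.4), $\sum_P\|x_P-x'_P\|$ is small. Hence the set
$$B_1=\{v:\ e_v>0\ \text{ or }\ t_1(v)\ne t_2(v)\}$$
has small size. This proves part 1.

**The sparse graphs nearly agree.** Call a label *touched* if it equals $t_1(v)$ or $t_2(v)$ for some $v\in B_1$. Form $B_2$ from $B_1$ as follows: for each touched label carried by at most $2D$ vertices outside $B_1$, add those vertices. Then $|B_2|\le(1+4D)|B_1|$.

Suppose $u,v\notin B_1$ have labels $\alpha,\beta$, and $S_1(u,v)\ne S_2(u,v)$. Since $v$ is clean, $M_1(u,v)\ne M_2(u,v)$. If neither label were touched, these two majorities would be taken over identical submatrices. So we may assume that $\alpha$ is touched.

Every $u'\notin B_1$ with label $\alpha$ then satisfies $S_1(u',v)\ne S_2(u',v)$. By Lemma 3 there are at most $2D$ such vertices, so $u\in B_2$. This proves part 2. ∎

### 7.6 Proof of Theorem 2

Fix $R_1$ so that the conclusions of Lemma 4 hold. This fixes $c$, the labels, $S_1$, $S_2$ and the cells. If a connected set avoids $B_2$, the identity is a placement of it in both $R_2$ and $R_3$.

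**Running time.** Steps 0–2 and 5 take polynomial time. To form the cells, root a spanning tree of the component. Repeatedly cut off a minimal rooted subtree with more than $L$ vertices; it has at most $DL+1$ vertices. Attach the final remainder, which has at most $L$ vertices, to an adjacent cell.

To list the placements of a set $F$, order it so that every vertex after the first has an earlier neighbor. Extend partial placements one vertex at a time. The first vertex has at most $n$ possible images. Each later vertex has at most $D$, of which at most one is its true partner. Each of the others is in the list with probability $q$, independently of the earlier rows.

Cells are independent of $R_2$, and the components in Step 4 are independent of $R_3$. Since $|F|\le Ls\le1/(Dq)$, the expected number of partial placements of any given length is at most
$$n(1+Dq)^{|F|}\le en .$$
By Markov's inequality, we can impose a polynomial time limit that is exceeded with probability at most $n^{-2}$. If it is exceeded, the algorithm outputs an arbitrary bijection.

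**Ambiguous cells form small clusters.** Call a cell *ambiguous* if it has a placement in $R_2$ other than the identity. The probability of a placement with no fixed point is at most $n(Dq)^L\le n^{-15}$.

Any other nonidentity placement fixes some vertex $u$ and moves an $S_1$-neighbor $v$ of $u$. Then $R_2$ contains a false pair $(v,b)$ with $b$ an $S_2$-neighbor of $u$. This has probability at most $sD^2q$. So each cell is ambiguous with probability at most $q^{3/4}$.

These events depend on disjoint rows of $R_2$, so they are independent. Each cell is $S_1$-adjacent to at most $Ds$ others. Except with probability
$$n(Ds)^{2L}q^{3L/4}\le n^{-15},$$
every connected family of ambiguous cells has at most $L$ members. We assume this from now on.

**Step 3 is almost correct.** Let $B'$ consist of $B_2$ and the images of all selected cells that meet $B_2$. Let $B_3$ consist of $B'$ and all cells that meet $B'$. Its size is small.

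A selected cell that avoids $B_2$ is placed by the identity. Now consider a cell that avoids $B'$. If it is ambiguous, it has at least two placements and is not selected. Otherwise it is selected, its image meets no other selected image, and it is contained in $Z$. We conclude that:

- outside $B_3$, the sets $Z$ and $\zeta(Z)$ coincide, and $\zeta$ is the identity;
- $\zeta$ maps $Z\cap B_3$ into $B_3$;
- every vertex outside $Z\cup B_3$ lies in an ambiguous cell, or in a component of $S_1$ with at most $L$ vertices.

**Step 4 leaves few vertices.** By the last property, every component $F$ of $S_1-(Z\cup B_3)$ has at most $Ls$ vertices. At most $2D|B_3|$ of these components are adjacent to $B_3$ in $S_1$ or $S_2$.

Each of the remaining ones is a component of both $S_1-Z$ and $S_2-\zeta(Z)$, and the identity is a placement of it. This placement satisfies (4.1). For $z\notin B_3$ this follows from Lemma 4, and for $z\in B_3$ both sides vanish.

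So the bipartite graph of Step 4 has a matching that covers all but a small number of the vertices outside $Z$. The optimal matching does at least as well. Hence $|Y_1|$ is small.

**Step 5 is cheap.** We exhibit a cheap completion. For $i\in Y_1$ put $v_0=i$, and put $v_{h+1}=\sigma_0^{-1}(v_h)$ as long as $v_h\notin Y_2$. Since $\sigma_0$ is injective, these sequences are finite and disjoint. Their endpoints $a(i)$ define a bijection $Y_1\to Y_2$.

Along a sequence, $t_1(v_{h+1})=t_2(v_h)$. Thus the $t_1$-label can change only after a vertex of $B_1$. By Lemma 3, the two ends of a stretch with constant label are within $d_1$-distance $2D$. At a change of label, we use $c(v_{h+1},v_h)=0$ and Lemma 2 to get
$$d_1(v_h,v_{h+1})\le r+8(e_{v_h}+e_{v_{h+1}}).$$
Summing over stretches and changes, and using disjointness,
$$\sum_{i\in Y_1}d(i,a(i))\le2D|Y_1|+(2D+r)|B_1|+17\sum_v e_v .$$
This is small. Since $c\le d$, the optimal cost in Step 5 is small. By Lemma 2, so is $\sum_{i\in Y_1}d(i,\sigma i)$.

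Every $i\notin Y_1$ has $c(i,\sigma i)=0$. One more application of Lemma 2 shows that
$$\sum_{i\in Y_1\cup B_1}d(i,\sigma i)\quad\text{is small.} \tag{7.6}$$

**Counting mismatches.** Since $G_\nu=M_\nu\oplus S_\nu$,
$$2\,\mathrm{mis}(\sigma)\le\|S_1-S_2^\sigma\|+\|M_1-M_2\|+\|M_2-M_2^\sigma\| .$$
We bound the three terms in turn.

For $i,j\notin Y_1\cup B_3$ we have $S_1(i,j)=S_2(\sigma i,\sigma j)$. If both lie in $Z$, this is Lemma 4. If exactly one does, it is (4.1). If they lie in the same component of $S_1-Z$, it holds by the definition of a placement. Otherwise both sides are zero. So the first term is at most $4D|Y_1\cup B_3|$.

The second term is at most $\|G_1-G_2\|+\|S_1-S_2\|\le2m+4D|B_2|$.

By symmetry of $M_2$, the third term is at most $2\sum_i\|M_2(i)-M_2(\sigma i)\|$. If $i\notin Y_1\cup B_1$, then $t_2(\sigma i)=t_1(i)=t_2(i)$, and the summand vanishes. Every other summand is at most $2D+e_i+d(i,\sigma i)$. By (7.6), their sum is small.

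Hence $\mathrm{mis}(\sigma)\le L^{O(1)}m$. The total failure probability is at most $3n^{-4}+n^{-2}+n^{-15}\le1/n$. ∎

### 7.7 Proof of Theorem 3

**(a)** Håstad [19] proved the following for every $\epsilon>0$. Given $N$ linear equations modulo 2 with three variables each, it is NP-hard to distinguish whether some assignment violates at most $\epsilon N$ of them, or every assignment violates at least $(1/2-\epsilon)N$.

In $G_2$, represent each variable $x$ by a group of two vertices $(x,0),(x,1)$. Represent each equation by a group of four vertices, one for each of its solutions. Join each solution to the three variable vertices it specifies. Build $G_1$ in the same way from the homogeneous system. In both graphs, add $100hN$ new vertices adjacent exactly to the members of the $h$-th group, for every $h$.

By comparing degrees, any bijection with fewer than $90N$ mismatches preserves all groups. Such a bijection defines an assignment, according to which variable pairs it swaps. An equation can be matched at no cost exactly when this assignment satisfies it, and it never costs more than 24.

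So the edit distance lies between the minimum number of violated equations and 24 times that number. Some optimal bijection preserves the groups and fixes the new vertices, which gives lists of size at most four. Letting $\epsilon$ be small proves (a).

**Simulating a list.** For (b) and (c), fix a good alignment, and suppose $V_1$ contains $h$ interchangeable sets of $g$ vertices each, which together cover $V_1$. Let $\pi$ be the fixed alignment composed with a uniformly random permutation of these sets.

Let $\mathbb P$ be the resulting law of $R$. Let $\mathbb Q$ include every pair independently with probability $\delta$. If $\pi'$ is an independent copy of $\pi$, and $\mathrm{fix}$ is the number of fixed points of a uniform permutation of $h$ objects, then
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E\,\delta^{-|\pi\cap\pi'|}=\mathbb E\,(\delta^{-g})^{\mathrm{fix}}=\sum_{j=0}^h\frac{(\delta^{-g}-1)^j}{j!}\le e^{\delta^{-g}} .$$
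By Cauchy–Schwarz, an algorithm that succeeds with probability $1/2$ under $\mathbb P$ succeeds with probability at least $e^{-\delta^{-g}}/4$ under $\mathbb Q$. We can sample from $\mathbb Q$ without knowing $\pi$. Thus $O(e^{\delta^{-g}})$ runs find a good alignment with constant probability.

**(b)** Dinur's PCP theorem [20] transforms a 3-SAT formula with $N$ clauses into one with $N\,\mathrm{polylog}(N)$ clauses in which each variable occurs a bounded number of times. The new formula is satisfiable if the original is. Otherwise every assignment violates a constant fraction of its clauses.

We convert it to a graph by the usual matching construction; compare [21].

1. For each variable take a cycle of bounded even length at least four. For each edge of the cycle, add a *tip* adjacent to both its ends.
2. Let the tips alternate between the variable and its negation, and give each occurrence its own tip.
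3. For each clause add an edge, and join both its ends to the tips of its literals.
4. Take three copies of this graph, and join the three copies of each tip in a triangle.

The resulting graph $G_2$ has bounded degree and $n=N\,\mathrm{polylog}(N)$ vertices.

A satisfying assignment gives a partition of $G_2$ into triangles. Cover each cycle using its false tips, cover each clause using a true tip, and cover the remaining tips across the copies.

Conversely, consider a family of disjoint triangles. A fully covered cycle uses all tips of one sign, which defines a truth value. A covered clause whose variables all have fully covered cycles is then satisfied. So if the formula is unsatisfiable, every such family misses at least $\beta n$ vertices, for a constant $\beta>0$.

Let $G_1$ consist of $n/3$ disjoint triangles. If $\sigma$ leaves $\lambda$ edges of $G_1$ unmatched, then
$$\mathrm{mis}(\sigma)=|E_2|-n+2\lambda .$$
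In the satisfiable case some $\pi$ has $\lambda=0$. Since $|E_2|=O(n)$, for small enough $\epsilon_0$ either guarantee in (b) gives $\lambda<\beta n/3$. The triangles that are mapped intact then miss fewer than $\beta n$ vertices, which certifies satisfiability.

Simulating the list with $g=3$ decides the formula in time $\exp(O(n^{1-3\epsilon}))=2^{o(N)}$. This contradicts randomized ETH.

**(c)** The standard reduction turns a formula with $N$ clauses into a graph $G_2$ with at most $3N$ vertices that has an independent set of size $N$ exactly when the formula is satisfiable. Pad it to $3N$ vertices with vertices adjacent to everything. Let $G_1$ be the empty graph on $N$ vertices.

An algorithm with a finite factor must find an injection with no mismatches whenever $\pi$ has none. Simulating the list with $g=1$ takes time $e^{1/\delta}\,\mathrm{poly}(N)=2^{o(N)}$, again a contradiction. ∎
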